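# Scenario-Wise Approximation Thresholds for the Stochastic Fault-Tolerant Facility Location Problem with Failures or Distinct Sites

Claude

*Autonomous unpublished manuscript*

**Abstract** The LP-rounding 5-approximation of Wu, Xu and Shu for the stochastic fault-tolerant facility location problem bounds the cost of every scenario separately. We determine how far such a guarantee extends to two variants of their model. In the first, each listed scenario destroys at most $q$ first-stage facilities. For every $\varepsilon>0$ and every sufficiently large fixed $q$, minimizing the cost of the worst scenario is NP-hard to approximate within $(\sqrt2-\varepsilon)\sqrt q$, and can be approximated within $(4/\sqrt3+\varepsilon)\sqrt q$ in polynomial time. The natural relaxation has integrality gap at least $q+1$. In the second variant nothing fails, but a site opened in both stages counts only once. If all requirements are at most $R$, where $R\ge2$, the approximation threshold for the worst scenario lies between $R$ and $R+6$, unless $P=NP$.

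**Keywords** Facility location problem · Fault tolerance · Hardness of approximation · LP rounding

**Mathematics Subject Classification (2010)** 90C27 · 68W25 · 68Q17

## 1 Introduction

Constant approximation ratios for the metric facility location problem go back to Shmoys et al. [18]. Guha and Khuller [11] prove the lower bound $1.463\ldots$. Hajiaghayi et al. [14], building on a recent $k$-median result of OpenAI, attain this ratio.

In the fault-tolerant problem a client is connected to several facilities. Guha et al. [12] obtain the ratio 2.408 for non-increasing connection weights, and Byrka et al. [5] obtain 1.7245 for uniform weights. In the 2-stage stochastic problem of Ravi and Sinha [16], facilities can be opened before or after a scenario is revealed. Wu et al. [19] combine the two models into the stochastic fault-tolerant facility location problem (SFTFLP) and give a 5-approximation. Ji et al. [15] lower the ratio for the expected cost to 3.8617.

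The analysis in [19] gives more than a bound on the expectation. Its estimates hold for each client copy and each cluster, and the facilities of a cluster belong either to the first stage or to a single scenario. The factor 5 therefore applies to every scenario, and in particular to the worst one. Without fault tolerance, the worst-scenario objective is studied by Dhamdhere et al. [8], and randomized per-scenario bounds by Byrka and Srinivasan [4].

Two features of the model in [19] make backups easy to provide. No facility ever fails in a scenario, and a site opened in both stages counts as two facilities. We show that removing either feature destroys the constant scenario-wise guarantee, and we find the correct order of the ratio in both cases.

* **Failures.** Let each scenario destroy at most $q$ first-stage facilities, where $q$ is fixed and large. The worst-scenario cost is NP-hard to approximate within $(\sqrt2-\varepsilon)\sqrt q$ (Theorem 3.4). A deterministic algorithm, polynomial for fixed $q$ and $\varepsilon$, attains $(4/\sqrt3+\varepsilon)\sqrt q$ for arbitrary requirements and non-increasing weights (Theorem 5.5).
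* **Distinct sites.** Let nothing fail, let each client use distinct sites, and let all requirements be at most $R$, where $R\ge2$. The worst-scenario cost is NP-hard to approximate within $R-\varepsilon$, and can be approximated within $R+6$ (Theorem 6.1).

These results concern scenario-wise guarantees. They give no new lower bound for the expected cost in the integer program of [19].

The square root has a simple source. By overspending a factor $g$, an algorithm can buy a group of $g$ facilities in place of each optimal one. Then $q$ failures can destroy $q/g$ groups. Our reduction lets this happen in a scenario that hurts only one client of the optimal solution. Our algorithm ensures that repairing one destroyed group costs only a constant times the optimum.

The closest earlier work on failures is by Chechik and Peleg [7] and Byrka et al. [3]. They obtain ratios linear in $q$ for the single-stage problem in which *every* set of $q$ facilities may fail. Explicit lists of failure sets are the subject of bulk-robust optimization, introduced by Adjiashvili et al. [1]. We know of no earlier bound of order $\sqrt q$ for our problem. We use the pairwise-disagreement argument of Feige [9], the bundles of Hajiaghayi et al. [13], and the method of Carr et al. [6] in which a failed rounding yields a cutting plane.

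Section 2 defines the problem with failures. Section 3 proves its lower bound, and Sects. 4 and 5 present and analyze the algorithm. Section 6 treats distinct sites, and Sect. 7 lists open questions.

## 2 The 2-Stage Stochastic Fault-Tolerant Facility Location Problem with Failures

A set $F$ of sites and a nonempty set of clients lie in a metric $c$. Several of them may share a location. Site $i$ has first-stage cost $f_i^0\ge0$. The scenarios $s=1,\dots,S$ are listed explicitly. Scenario $s$ has a client set $D_s$, second-stage costs $f_i^s\ge0$, and a failure set $Q_s\subseteq F$ with $|Q_s|\le q$. Client $j$ has a requirement $r_j$ and weights $w_j^1\ge\dots\ge w_j^{r_j}\ge0$. All data are rational.

A solution consists of sets $A_0,A_1,\dots,A_S\subseteq F$. The facilities available in scenario $s$ form the disjoint union of $A_0\setminus Q_s$ and $A_s$. Each $j\in D_s$ uses the $r_j$ closest of them and pays $w_j^r$ times its distance to the $r$th. The *recourse cost* of $s$ is $f^s(A_s)$ plus these payments. For $q=0$ these are the solutions and costs of the integer program in [19].

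The *worst-scenario cost* is $f^0(A_0)$ plus the largest recourse cost. A solution *meets the budgets* $Z_0,\dots,Z_S$ if $f^0(A_0)\le Z_0$ and each scenario $s$ has recourse cost at most $Z_s$. An algorithm has *scenario-wise ratio* $\rho$ if, whenever some solution meets the given budgets, it returns one that meets $\rho Z_0,\dots,\rho Z_S$. Scenario probabilities play no part in these definitions.

Scenario-wise ratio $\rho$ yields ratio $(1+\varepsilon)\rho$ for the worst-scenario cost. Indeed, take $Z_1=\dots=Z_S$, and let $Z_0$ and $Z_1$ range over zero and the polynomially many relevant powers of $1+\varepsilon$. Our lower bounds for the worst-scenario cost therefore apply to scenario-wise ratios as well.

We identify sets with their incidence vectors and write $y(T):=\sum_{i\in T}y_i$. Let $B(j,t):=\{i\in F\mid c_{ij}\le t\}$ and $\omega_j^r:=w_j^r-w_j^{r+1}\ge0$, where $w_j^{r_j+1}:=0$. For $y,z\in[0,1]^F$, define the *deficiency*

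$$
d_{jr}^s(y,z;t):=\max\{0,\ r-y(B(j,t)\setminus Q_s)-z(B(j,t))\},
$$

which is non-increasing in $t$, and put

$$
h_s(y,z):=f^s\cdot z+\sum_{j\in D_s}\sum_{r=1}^{r_j}\omega_j^r\int_0^\infty d_{jr}^s(y,z;t)\,dt. \tag{2.1}
$$

A divergent integral makes $h_s$ infinite, even if its coefficient is zero. For integral $y$ and $z$, the integral equals the sum of the distances from $j$ to its $r$ closest available facilities. Hence $h_s(A_0,A_s)$ is the recourse cost. We obtain the relaxation

$$
(LP)\qquad f^0\cdot y\le Z_0,\qquad h_s(y,z^s)\le Z_s\quad(1\le s\le S),\qquad y,z^s\in[0,1]^F.
$$

Each deficiency is a step function with at most $|F|+1$ pieces. With one bounded variable per piece, $(LP)$ becomes a linear system of polynomial size. For $q=0$ it is the budgeted form of the relaxation in [19], with the assignment variables optimized out.

**Example 2.1** Place $n>q$ sites and one client of requirement 1 at a single point. Let $f_i^0=1$ and $f_i^s=q+1$, and take one scenario for each $q$-subset of $F$. Every solution has worst-scenario cost at least $q+1$. The point $y_i=1/(n-q)$, $z^s=0$ costs $n/(n-q)$. Thus the integrality gap is at least $q+1$, and a ratio of order $\sqrt q$ needs more than $(LP)$.

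## 3 The Reduction

A *label cover instance* consists of a simple biregular bipartite graph $(U,V,E)$, an alphabet $\Sigma$, and a map $\pi_{uv}:\Sigma\to\Sigma$ for each edge $uv$, where $u\in U$ and $v\in V$. A labeling $\sigma:U\cup V\to\Sigma$ satisfies $uv$ if $\pi_{uv}(\sigma(u))=\sigma(v)$. We use the following standard result. It is obtained from the PCP theorem [2] by applying parallel repetition [17] to the clause–variable game of 3SAT-5 [9].

**Theorem 3.1** ([2, 9, 17]) *For every $\delta>0$, the following two cases are NP-hard to distinguish, on instances whose alphabet size and degrees depend only on $\delta$ and whose degree on $V$ is at least $1/\delta$.*

* *YES: some labeling satisfies all edges.*
* *NO: every labeling satisfies at most a $\delta$ fraction of the edges.*

A *list* is a possibly empty subset of $\Sigma$. A *test of length $m$* consists of a vertex $v\in V$, distinct neighbors $u_1,\dots,u_m$ of $v$, and lists $L_1,\dots,L_m$ whose projections $\pi_{u_kv}(L_k)$ are pairwise disjoint. If $\sigma$ satisfies all edges, then

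$$
\sigma(u_k)\in L_k\quad\text{for at most one } k, \tag{3.1}
$$

since the projection of each such list contains $\sigma(v)$.

**Lemma 3.2** *Let $K,M$ be positive integers and let $0<\beta\le1$. Consider a NO instance with $M^2K^2\delta\le\beta^M$.*

1. *For any lists on $U\cup V$, at most a $K^2\delta$ fraction of the edges $uv$ have $|L_u|,|L_v|\le K$ and $\pi_{uv}(L_u)\cap L_v\ne\emptyset$.*
2. *Let $W\subseteq U$ with $|W|\ge\beta|U|$, and let each $u\in W$ have a list $L_u$ of size at most $K$. Then some $M$ vertices of $W$, with their lists, form a test.*

*Proof* Label each vertex that has a nonempty list by an independent uniform element of that list, and label the others arbitrarily. Each edge described in part 1 is satisfied with probability at least $1/K^2$. This proves part 1.

For part 2, put $L_u:=\emptyset$ for $u\notin W$. Choose $v\in V$ uniformly, and then choose independent uniform neighbors $u_1,\dots,u_M$ of $v$. By biregularity and Jensen's inequality, they all lie in $W$ with probability at least $\beta^M$.

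Fix $k\ne k'$. We have $u_k=u_{k'}$ with probability at most $\delta$. The projections of their lists intersect with probability at most $K^2\delta$. To see this, give every vertex of $V$ the projected list of a random neighbor, apply part 1, and average. So the probability that some pair coincides or has intersecting projections is at most

$$
\binom M2(K^2+1)\delta<M^2K^2\delta\le\beta^M .
$$

Some outcome is therefore a test inside $W$. □

Fix a rational $\varepsilon\in(0,1/4)$ and an integer $q$ that is sufficiently large in terms of $\varepsilon$. Take a label cover instance with $\delta:=q^{-q-4}$, so that Lemma 3.2 applies with $K=M=q$ and $\beta=1/q$.

**Construction 3.3**

*Step 1. Points.* Each vertex of $U\cup V$ is a point, called a *hub*. Each pair $(e,u)\in E\times U$ is a point, called a *cluster*. Here $u$ need not be an endpoint of $e$, so each edge owns a full copy of $U$. The cluster $(e,u)$ is at distance 1 from the two endpoints of $e$. All other distances between distinct points are 2. This is a metric.

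*Step 2. Sites.* At each point, place one site for every label in $\Sigma$. Its first-stage cost is $1/(|E||U|)$ at a cluster, $\varepsilon/|U|$ at a hub in $U$, and $\varepsilon/|V|$ at a hub in $V$. All second-stage costs are $2q$.

*Step 3. Scenarios.* Create one scenario for each choice of

* an edge $e=u'v'$ and lists $L,L'$ with $\pi_{u'v'}(L)\cap L'=\emptyset$, and
* a test with vertices $u_1,\dots,u_m$ and lists $L_1,\dots,L_m$, where $1\le m\le q$,

subject to $|L|+|L'|+\sum_k|L_k|\le q$. The sites that fail are those labeled by $L$ at hub $u'$, by $L'$ at hub $v'$, and by $L_k$ at cluster $(e,u_k)$. At each of the $m$ clusters $(e,u_k)$ there is one client, with requirement 1 and weight 1.

For fixed $q$ the construction takes polynomial time.

**Theorem 3.4** *For every $\varepsilon'>0$ and every sufficiently large fixed $q$, the worst-scenario cost with at most $q$ failures per scenario is NP-hard to approximate within $(\sqrt2-\varepsilon')\sqrt q$. This holds even with unit requirements, unit weights, and distances in $\{0,1,2\}$.*

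*Proof* We consider the two cases of Theorem 3.1.

*Case 1. A labeling $\sigma$ satisfies all edges.* In the first stage, open at each hub the site with that hub's label, and at each cluster $(e,u)$ the site labeled $\sigma(u)$. This costs $1+2\varepsilon$.

By (3.1), in each scenario at most one client loses the facility at its own cluster. The facilities at $u'$ and $v'$ cannot both fail, because then $\sigma(v')\in\pi_{u'v'}(L)\cap L'$. So that client pays 1, and the worst-scenario cost is at most $2+2\varepsilon$.

*Case 2. The instance is a NO instance.* Take any solution and put $x:=f^0(A_0)$. We show that its worst-scenario cost is at least $2(1-\varepsilon)\sqrt{2q}-3$. We may assume $x\le3\sqrt q$. Give each point the list of labels that $A_0$ opens there.

Call an edge $u'v'$ *exposed* if its two hub lists have total size at most $\varepsilon q$ and $\pi_{u'v'}(L_{u'})\cap L_{v'}=\emptyset$. For a uniform edge, the expected total size is at most $3\sqrt q/\varepsilon$. By Markov's inequality and Lemma 3.2(1), the fraction of edges that are not exposed is at most

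$$
\frac{3}{\varepsilon^2\sqrt q}+q^2\delta\le\varepsilon .
$$

The average list size over all clusters is at most $x$. Hence there is an exposed edge $e$ whose clusters have average list size at most $x/(1-\varepsilon)$. Put

$$
\kappa:=\frac{x}{1-\varepsilon}+1\le4\sqrt q+1\le q,\qquad m:=\left\lfloor\frac{(1-\varepsilon)q}{\kappa}\right\rfloor\in[1,q].
$$

Let $W$ consist of those $u\in U$ whose list at $(e,u)$ has size at most $\kappa$. Markov's inequality gives $|W|\ge|U|/\kappa\ge|U|/q$. By Lemma 3.2(2), some $q$ vertices of $W$ form a test with these lists. Keep $m$ of them.

This test, the edge $e$, and its two hub lists define a scenario, since the lists have total size at most $m\kappa+\varepsilon q\le q$. In this scenario every first-stage facility at distance less than 2 from a client fails. Either a second-stage facility is opened at cost $2q$, or each of the $m$ clients pays 2. The worst-scenario cost is thus at least

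$$
x+2m\ \ge\ (1-\varepsilon)\left(\kappa+\frac{2q}{\kappa}\right)-3\ \ge\ 2(1-\varepsilon)\sqrt{2q}-3 .
$$

For small $\varepsilon$ and large $q$, the quotient of this bound and $2+2\varepsilon$ exceeds $(\sqrt2-\varepsilon')\sqrt q$. □

The theorem also holds for any fixed common requirement $r$ with unit weights. At every cluster, add $r-1$ sites that never fail and have first-stage cost 0 and second-stage cost $2q$. The argument then applies to the last connection of each client.

## 4 The Algorithm

We first give the rounding subroutine. It is a form of the bundling used in [12, 13], and we include the proof.

**Lemma 4.1** *Given $z\in[0,1]^F$, $a\ge1$ and costs $f\ge0$, let $\bar z_i:=\min\{1,az_i\}$. In polynomial time one can find a set $O=\mathrm{Round}(z,a,f)$ inside the support of $z$, with $f(O)\le a\,f\cdot z$, such that the following hold for every client $j$ and every $t\ge0$.*

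1. *$|O\cap B(j,3t)|\ge\lfloor\bar z(B(j,t))\rfloor$.*
2. *If $m$ is an integer and $z(B(j,t))\ge m-\theta$, then $m-|O\cap B(j,3t)|\le\lceil\theta-1+1/a\rceil$.*

*Proof* We remove from $\bar z$ a sequence of *bundles*, which are nonnegative vectors of total mass 1. Process the pairs $(j,t)$ with $t\in\{c_{ij}\mid i\in F\}$ in non-decreasing order of $t$. While fewer than $\lfloor\bar z(B(j,t))\rfloor$ bundles have support meeting $B(j,t)$, at least one unit of unused mass remains in this ball, and we form a new bundle from it. All bundles formed so far have diameter at most $2t$. Those meeting $B(j,t)$ therefore lie in $B(j,3t)$.

The bundles define a fractional matching to the sites. It saturates every bundle and costs at most $f\cdot\bar z$. By the integrality of bipartite matching, we can choose distinct sites, one from the support of each bundle, at no greater cost. They form $O$, and part 1 follows.

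For part 2, let $n:=m-\lceil\theta-1+1/a\rceil$, so that $z(B(j,t))\ge n-1+1/a$. Let $k$ be the number of sites in the ball with $\bar z_i=1$. If $k\ge n$, then $\bar z(B(j,t))\ge n$. Otherwise

$$
\bar z(B(j,t))\ge k+a(n-1-k+1/a)\ge n .
$$

In both cases part 1 gives the claim. □

We use part 2 together with the inequality

$$
\max\{0,\lceil\xi-b\rceil\}\le\xi/b\qquad(\xi\ge0,\ 0<b\le1). \tag{4.1}
$$

It holds because $\lceil\xi-b\rceil=k\ge1$ implies $\xi>k-1+b\ge kb$.

Fix $q\ge1$ and a rational $\varepsilon\in(0,1/50]$, and set

$$
g:=\lceil\sqrt{3q}\,\rceil,\qquad g':=(1-\varepsilon)g-1,\qquad q':=\frac{qg+1}{g-1},\qquad \ell:=\left\lceil\frac{q'+1}{\varepsilon g}\right\rceil .
$$

Then $0<g'\le q\le q'=q+O(\sqrt q)$ and $\ell=O(\sqrt q/\varepsilon)$. The following algorithm receives a point $(y,z^1,\dots,z^S)$ of $(LP)$. It returns either a solution or an inequality violated by $y$.

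**Algorithm 4.2** (Round-or-Cut Algorithm)

*Step 1. Scaling.* Let $H:=\{i\mid y_i\ge1/g\}$. Let $\mu$ equal $y$ outside $H$ and 0 on $H$. Set $N:=\mathrm{Round}(\mu,g,f^0)$.

*Step 2. Picking centers.*

*Step 2.1* If $|N|<q'$, which we call the *small case*, create a single formal center $x$. Let $J_x$ contain all clients, let $F_x:=F$ and $\tau_x:=\infty$, and go to Step 3.

*Step 2.2* For each client $j$, let $\Delta_j$ be the least $t\ge0$ with $|N\cap B(j,t)|\ge q'$. The *core* of $j$ is $C_j:=B(j,\varepsilon\Delta_j)$. Call $j$ *dense* if $\Delta_j>0$ and $|N\cap C_j|>g'$. As centers, choose a maximal set of dense clients with pairwise disjoint cores. For each center $x$, set

$$
J_x:=\{j\mid c_{jx}\le7\varepsilon\Delta_x\},\qquad F_x:=B\big(x,(\tfrac13-\varepsilon)\Delta_x\big),\qquad \tau_x:=(\tfrac13-8\varepsilon)\Delta_x .
$$

*Step 3. Enumerating and cutting.* Do the following for each center $x$. Define $h_s^x$ as in (2.1), but with the sum restricted to $j\in D_s\cap J_x$ and the integrals stopped at $\tau_x$. Call $T\subseteq F_x\setminus H$ *adequate* if $|T|\le\ell$ and

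$$
\min_{z\in[0,1]^F}h_s^x(H\cup T,z)\le Z_s\qquad\text{for every } s .
$$

Find all adequate sets by enumeration and linear programming.

*Step 3.1* If there is no adequate set, return the inequality

$$
y(F_x\setminus H)\ge\ell . \tag{4.2}
$$

*Step 3.2* Otherwise, let $T_x$ be an adequate set of least cost $\lambda_x:=f^0(T_x)$, and let $z^{x,s}$ be its minimizer for scenario $s$. If $y$ violates

$$
\sum_{i\in F_x\setminus H}\left(f_i^0+\frac{\lambda_x}{\ell}\right)y_i\ge\lambda_x, \tag{4.3}
$$

return this inequality.

*Step 4. Locating the damage.* Do the following for each scenario $s$. In the small case, let $X_s$ consist of the single center. Otherwise, call $j\in D_s$ *damaged* if $\Delta_j>0$ and $|N\cap Q_s\cap C_j|>g'$. Choose a maximal set $Y_s$ of damaged clients with pairwise disjoint cores. Each member of $Y_s$ is dense, so its core meets the core of a center. Choose one such center for each member, and let $X_s$ be the set of chosen centers.

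*Step 5. Rounding.* Return

$$
A_0:=H\cup N\cup\bigcup_xT_x,\qquad A_s:=\mathrm{Round}(z^s,2/\varepsilon,f^s)\cup\bigcup_{x\in X_s}\mathrm{Round}(z^{x,s},4,f^s).
$$

## 5 Analysis

We start with the geometry of the centers, then justify the cuts, and finally bound the costs. The set $N$ is disjoint from $H$. Since $g\mu_i<1$ for all $i$, Lemma 4.1(1) gives

$$
|N\cap B(j,3t)|>g\,\mu(B(j,t))-1 . \tag{5.1}
$$

Outside the small case, the triangle inequality gives $|\Delta_j-\Delta_{j'}|\le c_{jj'}$.

**Lemma 5.1**

1. *If $j\in J_x$ and $t\le\tau_x$, then $B(j,t)\subseteq F_x$.*
2. *Every center $x$ has $\mu(F_x)\le\varepsilon\ell$.*
3. *Each site belongs to at most $q'/g'$ of the sets $F_x$.*
4. *$|X_s|\le q/g'$. Outside the small case, each client damaged in $s$ belongs to $J_x$ for some $x\in X_s$.*

*Proof* In the small case, part 2 follows from (5.1) with large $t$, and the other parts are immediate. We now assume $|N|\ge q'$.

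Part 1 is the triangle inequality. The ball $B(x,(1-3\varepsilon)\Delta_x)$ contains fewer than $q'$ sites of $N$. So (5.1) gives $\mu(F_x)<(q'+1)/g\le\varepsilon\ell$, which is part 2.

For part 3, consider the centers whose sets contain a given site, and let $x$ have the largest $\Delta_x$ among them. All their cores lie within distance $(\frac23-\varepsilon)\Delta_x<\Delta_x$ of $x$. Together the cores therefore contain fewer than $q'$ sites of $N$. They are disjoint and each contains more than $g'$ such sites, which proves part 3.

The cores of the members of $Y_s$ are disjoint, and each contains more than $g'$ sites of $Q_s$. Hence $|X_s|\le|Y_s|\le q/g'$.

If two cores $C_j$ and $C_{j'}$ meet, then $c_{jj'}\le\varepsilon(2\Delta_j+c_{jj'})$, so $c_{jj'}\le3\varepsilon\Delta_j$. The core of a damaged client $j$ meets that of some $j'\in Y_s$, which in turn meets that of some $x\in X_s$. Therefore

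$$
c_{jx}\le3\varepsilon\Delta_x+3\varepsilon\Delta_{j'}\le3\varepsilon\Delta_x+3\varepsilon(1+3\varepsilon)\Delta_x\le7\varepsilon\Delta_x. \qquad\square
$$

**Lemma 5.2** *Any inequality returned in Step 3 is violated by $y$ and is satisfied by every solution that meets the budgets.*

*Proof* Inequality (4.2) is violated by Lemma 5.1(2), and (4.3) is returned only when it is violated.

Let $A_0^*,\dots,A_S^*$ meet the budgets, and put $T^*:=(A_0^*\cap F_x)\setminus H$. If $|T^*|>\ell$, then $A_0^*$ satisfies either inequality. Suppose $|T^*|\le\ell$. By Lemma 5.1(1), we have $A_0^*\cap B(j,t)\subseteq H\cup T^*$ for $j\in J_x$ and $t\le\tau_x$. Hence

$$
h_s^x(H\cup T^*,A_s^*)\le h_s(A_0^*,A_s^*)\le Z_s\qquad\text{for every } s,
$$

and $T^*$ is adequate. So Step 3.1 does not apply, and $f^0(T^*)\ge\lambda_x$ gives (4.3). □

Suppose now that the algorithm reaches Step 5. For a scenario $s$, a client $j\in D_s$ and $r\le r_j$, write

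$$
\xi(t):=d_{jr}^s(y,z^s;t),\qquad \eta(t):=d_{jr}^s(A_0,A_s;t).
$$

**Lemma 5.3** *Outside the small case, $\eta(3t)\le2\xi(t)/\varepsilon$ whenever $3t\ge\Delta_j$ or $|N\cap Q_s\cap B(j,3t)|\le g'$.*

*Proof* Put $\nu:=\mu(B(j,t))$, $n:=|N\cap B(j,3t)|$ and $\varphi:=|N\cap Q_s\cap B(j,3t)|$. We first show that $n-\varphi\ge\nu-1+\varepsilon$.

* *Case 1.* If $3t\ge\Delta_j$, then $n\ge q'$, which is equivalent to $n-q\ge(n+1)/g$. By (5.1), $n-\varphi\ge n-q>\nu$.
* *Case 2.* Suppose $\varphi\le g'$. If $\nu\le1-\varepsilon$, the claim follows from $n\ge\varphi$. Otherwise (5.1) gives $n-\varphi>g\nu-1-g'=g(\nu-1+\varepsilon)\ge\nu-1+\varepsilon$.

All of $H$ is open. So the number $k$ of surviving first-stage facilities in $B(j,3t)$ is at least $y(B(j,t)\setminus Q_s)-1+\varepsilon$. It follows that

$$
z^s(B(j,t))\ge(r-k)-(\xi(t)+1-\varepsilon).
$$

Lemma 4.1(2) with $a=2/\varepsilon$ gives $\eta(3t)\le\max\{0,\lceil\xi(t)-\varepsilon/2\rceil\}$. Now apply (4.1). □

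**Lemma 5.4** *Let $\gamma:=(1+7\varepsilon)/(1-24\varepsilon)$. The solution of Step 5 is feasible, and*

$$
f^0(A_0)\le\left(g+\frac{q'}{(1-\varepsilon)g'}\right)Z_0,\qquad h_s(A_0,A_s)\le\left(\frac{6}{\varepsilon^2}+\frac{4\gamma q}{g'}\right)Z_s .
$$

*Proof* We begin with the first stage. We have $f^0(H)+f^0(N)\le g\,f^0\cdot y\le gZ_0$. Inequality (4.3) and Lemma 5.1(2) give

$$
(1-\varepsilon)\lambda_x\le\sum_{i\in F_x}f_i^0\mu_i .
$$

Summing over the centers and using Lemma 5.1(3) proves the first bound.

Next, fix a scenario $s$. Its opening cost satisfies

$$
f^s(A_s)\le\frac2\varepsilon f^s\cdot z^s+4\sum_{x\in X_s}f^s\cdot z^{x,s}. \tag{5.2}
$$

For $x\in X_s$ and $j\in D_s\cap J_x$, put $\xi_x(t):=d_{jr}^s(H\cup T_x,z^{x,s};t)$. Apply Lemma 4.1(2) to $z^{x,s}$ with

$$
a=4,\qquad \theta=\xi_x(t),\qquad m=r-|((H\cup T_x)\cap B(j,t))\setminus Q_s| .
$$

By (4.1) with $b=3/4$, we get $\eta(3t)\le\frac43\xi_x(t)$. Hence

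$$
\int_0^{3\tau_x}\eta\le4\int_0^{\tau_x}\xi_x . \tag{5.3}
$$

In the small case $\tau_x=\infty$. Then (5.2), (5.3) and the adequacy of $T_x$ give feasibility and the second bound.

Outside the small case, we split the integral of $\eta$ at $\Delta_j$. For every client, Lemma 5.3 gives

$$
\int_{\Delta_j}^\infty\eta\le\frac6\varepsilon\int_{\Delta_j/3}^\infty\xi . \tag{5.4}
$$

The right side is finite, so the solution is feasible. If $\Delta_j=0$, nothing remains to be bounded. Otherwise there are two cases.

* *Case 1. The client $j$ is not damaged.* Lemma 5.3 applies whenever $3t\le\varepsilon\Delta_j$. Since $\eta$ is non-increasing,

$$
\int_0^{\Delta_j}\eta\le\frac1\varepsilon\int_0^{\varepsilon\Delta_j}\eta\le\frac6{\varepsilon^2}\int_0^{\Delta_j/3}\xi . \tag{5.5}
$$

* *Case 2. The client $j$ is damaged.* By Lemma 5.1(4), $j\in J_x$ for some $x\in X_s$. Then $\Delta_j\le(1+7\varepsilon)\Delta_x=3\gamma\tau_x$. Monotonicity and (5.3) give

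$$
\int_0^{\Delta_j}\eta\le\gamma\int_0^{3\tau_x}\eta\le4\gamma\int_0^{\tau_x}\xi_x . \tag{5.6}
$$

Multiply (5.4)–(5.6) by $\omega_j^r$, sum over $j$ and $r$, and add (5.2). We obtain

$$
h_s(A_0,A_s)\le\frac6{\varepsilon^2}h_s(y,z^s)+4\gamma\sum_{x\in X_s}h_s^x(H\cup T_x,z^{x,s}).
$$

Each value of $h_s$ or $h_s^x$ on the right is at most $Z_s$, and $|X_s|\le q/g'$. □

**Theorem 5.5** *Let $q\ge1$, and fix a rational $\varepsilon\in(0,1/50]$. For the SFTFLP with at most $q$ failures per scenario, there is a deterministic algorithm with scenario-wise ratio*

$$
\left(\frac4{\sqrt3}+O(\varepsilon)\right)\sqrt q+O(\varepsilon^{-2}).
$$

*Its running time is $(|F|+1)^{O(\sqrt q/\varepsilon)}$ times a polynomial in the input size. The same bounds hold for approximating the worst-scenario cost.*

*Proof* Let $P$ be the polytope defined by $(LP)$ together with all inequalities that Step 3 can return. Each such inequality is determined by a set of sites and the cost of a set of sites. So there are finitely many, and each has polynomial encoding length. By Lemma 5.2, $P$ is nonempty whenever some solution meets the budgets.

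For such a polytope, the ellipsoid method finds a point or establishes emptiness with polynomially many calls to a separation oracle [10, Chap. 6]. We answer each query by checking $(LP)$ and then running Algorithm 4.2. We stop as soon as Step 5 is reached. Until then, every answer is a violated inequality valid for $P$. If $P$ is nonempty, the method can neither establish emptiness nor accept a rejected point, so Step 5 is reached.

Each call solves $(|F|+1)^\ell$ times polynomially many linear programs. Moreover,

$$
g=\sqrt{3q}+O(1),\qquad \frac q{g'}\le\frac{q'}{g'}\le(1+O(\varepsilon))\sqrt{q/3}+O(1).
$$

Both factors in Lemma 5.4 are therefore at most the stated ratio. The claim for the worst-scenario cost follows from the search over budgets in Sect. 2. □

By Theorems 3.4 and 5.5, the approximation threshold of the worst-scenario cost for fixed $q$ is $\Theta(\sqrt q)$, unless $P=NP$.

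## 6 The Problem with Distinct Sites

Wu et al. [19] first describe their problem in terms of distinct facilities. They then formulate and solve it in terms of distinct facility–scenario pairs. The two readings differ when a site is opened in both stages. We now take the first reading. There are no failures, and in scenario $s$ client $j$ uses $r_j$ distinct sites of the ordinary union $A_0\cup A_s$.

**Theorem 6.1** *Consider the problem with distinct sites and requirements at most $R$, where $R\ge2$. For every fixed $R$ and $\varepsilon'>0$, the worst-scenario cost is NP-hard to approximate within $R-\varepsilon'$, even with unit weights. The ratio $R+6$ is attainable in polynomial time, both scenario-wise and for the worst-scenario cost.*

*Proof* We prove the lower bound first. Fix a rational $\varepsilon\in(0,1)$. Choose $\delta$ so that Lemma 3.2 applies with $K=R$, $M=\lceil R/\varepsilon\rceil$ and $\beta=\varepsilon$.

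The points are the vertices of $U$, at mutual distance $\varepsilon$. Each point has one site per label, of first-stage cost $1/|U|$. Create a scenario for each test of length $M$ whose lists have size at most $R-1$. In this scenario, the sites labeled by $L_k$ at $u_k$ have second-stage cost 0, and all other sites have second-stage cost $R$. At each $u_k$ there is a client with requirement $|L_k|+1$ and unit weights.

In the YES case, open the site labeled $\sigma(u)$ at every $u$ in the first stage, and all free sites in the second stage. By (3.1), at most one client lacks enough sites at its own point. That client lacks exactly one and pays $\varepsilon$. The worst-scenario cost is at most $1+\varepsilon$.

In the NO case, suppose $f^0(A_0)\le(1-\varepsilon)R$. Then at least an $\varepsilon$ fraction of the points have at most $R-1$ sites in $A_0$. By Lemma 3.2(2), some $M$ of these points form a test with their lists of opened labels. In the corresponding scenario, every free site is already open. Either a site of cost $R$ is opened, or each of the $M$ clients pays at least $\varepsilon$. So every solution has worst-scenario cost at least $(1-\varepsilon)R$. Taking $\varepsilon$ small proves the lower bound.

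For the upper bound, we may assume that solutions satisfy $A_0\cap A_s=\emptyset$. We therefore add the constraints $y+z^s\le1$ to $(LP)$. Find a point of this system, or minimize $f^0\cdot y+\max_sh_s(y,z^s)$ if the objective is the worst-scenario cost.

Put $g:=R+6$ and $\varepsilon:=6/g$, and define $H$, $\mu$ and $N$ as in Step 1. Let $\hat z^s$ equal $z^s$ outside $H$ and 0 on $H$. Return

$$
A_0:=H\cup N,\qquad A_s:=\mathrm{Round}(\hat z^s,2/\varepsilon,f^s).
$$

Then $f^0(A_0)\le g\,f^0\cdot y$. Define $\xi$ as before, and let $\eta(t):=\max\{0,r-|(A_0\cup A_s)\cap B(j,t)|\}$.

* *Case 1.* If $\mu(B(j,t))\ge1-\varepsilon$, then $|N\cap B(j,3t)|\ge g(1-\varepsilon)=R$ by Lemma 4.1(1). So $\eta(3t)=0$.
* *Case 2.* Otherwise, the constraints $y+z^s\le1$ on $H$ give
$$
\hat z^s(B(j,t))\ge r-|H\cap B(j,t)|-(\xi(t)+1-\varepsilon).
$$
The set $A_s$ is disjoint from $H$. So Lemma 4.1(2) and (4.1) give $\eta(3t)\le2\xi(t)/\varepsilon$.

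After integration, we see that the solution is feasible and that its recourse cost is at most $(6/\varepsilon)h_s(y,z^s)=(R+6)h_s(y,z^s)$. □

In particular, for $R\ge6$ the scenario-wise factor 5 is impossible with distinct sites, unless $P=NP$.

## 7 Concluding Remarks

A constant scenario-wise ratio for the SFTFLP requires both that scenarios contain no failures and that a site can be opened twice. Unless $P=NP$, the best ratio is $\Theta(\sqrt q)$ with a fixed number $q$ of failures per scenario, and $R+O(1)$ with distinct sites and requirements at most $R$.

The leading constant for failures remains between $\sqrt2$ and $4/\sqrt3$. We also do not know whether the ratio $O(\sqrt q)$ can be attained in time $\phi(q)$ times a fixed polynomial in the input size, for some function $\phi$.
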